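# Data-driven online control of stable linear systems of bounded order and gain: minimax regret up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the performance lost by controlling a linear system from noisy data instead of a model, uniformly over all stable systems of order at most $n$ and bounded $\ell_1$ gain. The system starts at rest, has unconstrained inputs, and is subject to Gaussian measurement noise only. The costs are smooth, convex, and strongly convex in the input. For the regret against the optimal input sequence in hindsight, we prove upper and lower bounds that match up to logarithms in the horizon $T$, the noise level, the time constant, the length of a prerecorded trajectory, and the variation of the costs. At a fixed noise level, with no stability margin and no prerecorded data, the rate is $T^{4n/(4n+1)}$ for costs known in advance, however fast they vary. It is attained by gradient descent driven by experiments that can be much shorter than the memory of the system. Costs revealed online add an unavoidable term that depends on their variation and on the time constant.

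## I. INTRODUCTION

Online convex optimization (OCO) has become a standard tool for controlling systems whose cost functions change over time. For known linear systems, regret bounds are available against classes of policies [4], [6] and against the optimal trajectory in hindsight [5]. For unknown systems, the typical rates against classes of policies are $T^{2/3}$ for convex costs [7], [8] and $\sqrt T$ for strongly convex costs [8], [9]. Lower bounds for linear-quadratic problems are given in [10], [11]. The guarantees in [7]–[9] depend on how fast the system, or a given stabilized loop, forgets its past. They are vacuous when the time constant is comparable to the horizon. Guarantees without a stability margin are known for prediction [12], but a controller must also anticipate effects of its input that it has not yet had time to observe.

Our starting point is the scheme of Nonhoff and Müller [1], which uses the fundamental lemma [3] to replace the model by one recorded trajectory and a bound on the system order. Its regret is at most a constant plus a multiple of the path length of the cost minimizers. The data must be exact and the minimizers must be equilibria, and [1] leaves the removal of both restrictions open. The sequel [2] admits economic costs and online measurement noise for stable systems, but still requires exact prerecorded data. With exact data, the order bound lets a short record determine the response at all times, however slow the system is. We ask how much of this survives under noise.

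We obtain three results for stable systems of bounded order and gain that start at rest, with measurement noise and with smooth convex costs that are strongly convex in the input.

1. For arbitrary cost sequences known in advance, we determine the minimax regret up to logarithms. Without prerecorded data it is $1+\sigma\sqrt T+(\sigma^2\tau^{4n})^{1/(4n+1)}$, where $\sigma$ is the noise level and $\tau\le T$ the time constant. It is therefore sublinear even without a stability margin.
2. If the costs are revealed online and have variation $V$, the minimax regret gains the term $\min\{T,\tau V,\tau V^2\}$.
3. For $n\ge2$, data recorded without reference to the costs can be polynomially worse than data designed from them.

Unlike [1], we do not treat unstable systems, and unlike [7]–[9], we do not treat process noise.

Several ingredients have precedents. Lemma 3 is an elementary inequality of Turán–Nazarov type [13]–[15], and clustered exponentials are the standard hard instances in super-resolution [16]. Lemma 4 is a quantitative relative of the stability results in [17]. Computing adjoints from time-reversed experiments, also with random signs across channels, comes from iterative learning control [18], [19]. Those experiments are as long as the task, whereas ours fold the task into a short window. We also use the small-ball method [20] and two-point lower bounds [21].

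Section II states the problem and Section III the algorithm. Section IV contains the regret bounds, Section V describes the hardest systems, and Section VI concludes. The proofs are collected in the Appendix.

*Notation:* A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$, and $\mathbf e_a$ is the $a$-th unit vector. Signals are indexed by $0,\dots,T-1$, extended by zero, and identified with stacked vectors. The restriction of $x$ to $a\le t<b$ is $x_{[a,b)}$. The Euclidean and induced norms are $\|\cdot\|$, and
$$\|x\|_\infty=\max_t\|x_t\|,\qquad \|x\|_1=\sum_t\|x_t\|,\qquad [x]_\beta=\sup_{\ell\ge\beta\ \text{dyadic}}\ell^{-1/2}\|x_{[0,\ell)}\|.$$
A *constant* depends only on the parameters $n,m,p,\Gamma,\alpha,l$ introduced below. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$.

## II. SETTING

The system to be controlled is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_0=0, \tag{1}$$
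with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and unknown matrices. After applying $u_t$, the controller measures $\tilde y_t=y_t+\nu_t$. The $\nu_t$ are independent with law $N(0,\sigma^2I_p)$, where $0<\sigma\le1$. We write $h_0=D$ and $h_k=CA^{k-1}B$, and identify the system with the block Toeplitz matrix $G$ for which $y=Gu$. Let $u^*$ minimize
$$J(u)=\sum_{t=0}^{T-1}L_t\big(u_t,(Gu)_t\big). \tag{2}$$
As in [1], the regret is $\mathcal R=J(u)-J(u^*)$.

**Assumption 1:** The order of (1) is at most $n\ge1$, and $\sum_k\|h_k\|\le\Gamma$ for some $\Gamma>0$. The matrix $A$ is Schur stable with spectral radius at most $\rho\in[1/e,1]$.

We denote this class by $\mathcal G$ and assume $T\ge4n$ throughout. The case $\rho=1$ means that there is no stability margin. The time constant visible within the horizon is
$$\tau=\min\{T,\,1/\log(1/\rho)\}\in[1,T].$$
It satisfies $e^{-1/\tau}\le\rho$, and $\rho^t\le e^{1-t/\tau}$ for $0\le t\le T$. Neither controllability nor observability is assumed.

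**Assumption 2:** The functions $L_t$ are fixed before the interaction and twice continuously differentiable. They satisfy $\operatorname{diag}(\alpha I_m,0)\preceq\nabla^2L_t\preceq lI$ and $\|\nabla L_t(0)\|\le1$, where $0<\alpha\le1\le l$.

The costs may thus be economic: they need not be minimized at an equilibrium.

**Assumption 3:** Before time $0$, the controller may record, free of charge, one separate trajectory of length $N\in\{0,\dots,T\}$. It starts at rest and has independent noise of the same law. Its input $u^d$ may be chosen adaptively, subject to $\mathbb E\|u^d\|^2\le N$ for every $G\in\mathcal G$.

Controllers may randomize. They know $T$, $\sigma$, $N$ and the parameters in Assumptions 1 and 2. We distinguish two scenarios.

- In the *preview scenario*, all costs are known before the data are recorded. Their variation is unrestricted.
- In the *online scenario*, $L_t$ is revealed after $u_t$ is chosen, and $\sum_{t=1}^{T-1}\delta(L_t,L_{t-1})\le V$, where
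$$\delta(L,L')=\sup_z\frac{\|\nabla L(z)-\nabla L'(z)\|}{1+\|z\|}.$$

*Remark 1:* If $L_t(z)=f(z-z^\circ_t)$, one can take $V=l\sum_t\|z^\circ_t-z^\circ_{t-1}\|$, a multiple of the path length.

The price of not knowing the system will turn out to be
$$K=\max_{t\in\{1,\dots,T\}}\min\left\{t,\ \frac{\sigma^2t}{Nw(N)},\ \sigma\sqrt{\frac{t}{w(t)}}\right\},\qquad w(t)=\min\{1,t/\tau\}^{4n}. \tag{3}$$
The middle entry is omitted if $N=0$.

## III. ALGORITHM

If $\sigma<T^{-2n}$, the algorithm uses $T^{-2n}$ in place of $\sigma$. This is harmless, because its analysis needs only an upper bound on the noise level and $K\le1$ for $\sigma=T^{-2n}$. We therefore assume $\sigma\ge T^{-2n}$ for the upper bounds.

**Definition 1:** Let $\mathcal F$ be a finite indexed family of input signals of length $\ell$. A *test* of $\mathcal F$ consists of $M$ consecutive windows of length $\ell$. In each window, $\sum_{f\in\mathcal F}\xi_ff$ is added to a *base input*, with fresh independent uniform signs $\xi_f$. A *fit* is a minimizer of $\|\tilde y-G'u\|^2$ over a finite set of models $G'\in\mathcal M$, using all samples of the current trajectory.

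The system is not reset between windows, and the controller does not wait for it to settle.

**Lemma 1:** For every constant $c_0\ge1$, there are a set $\mathcal M\subset\mathcal G$ of size polynomial in $T$ and an integer $M\lesssim\log T$ with the following property. Suppose that $\|u\|_\infty\le T^{c_0}$ surely, that $\mathcal F$ is determined before the test, and that, for the given cost sequence, the base input on each window is determined before that window. Then the fit $\hat G$ at any fixed time after the test satisfies, with probability at least $1-T^{-2c_0-4}$,
$$\sum_{f\in\mathcal F}\big\|((\hat G-G)f)_{[0,\ell)}\big\|^2\lesssim\sigma^2. \tag{4}$$

A short test cannot locate every lightly damped resonance. A gradient of (2), however, requires only that $G$ and $G^\top$ be applied to one signal each. We therefore test compressed versions of these two signals. Fix a dyadic length $\beta$ and an energy $E$.

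**Definition 2:** For a vector-valued signal $v$, let $v^{i,c}$ consist of component $c$ of $v_{[i\beta,(i+1)\beta)}$ followed by $\beta$ zeros. The *folding* of $v$ is the family
$$\mathcal F(v)=\left\{\sqrt{\frac{E}{\beta(i+1)}}\;v^{i,c}\,\mathbf e_a\right\}_{i,c,a},\qquad 0\le i<T/\beta,\quad 1\le a\le m.$$
The family $\mathcal F^{\rm rev}(v)$ is obtained by reversing the first $\beta$ samples of every member.

The following procedure returns a *law*, that is, a rule $\hat u$ for generating inputs without further measurements. We write $\pi(G,L)$ for the minimizer of (2) when every cost equals $L$. The constant step size $\gamma$ is fixed in Appendix A.

> **Procedure Learn$(\beta,E)$**
>
> *Preview scenario.* Set $v^0=0$ and $I=\lceil\log T/(\gamma\alpha)\rceil$. For $i=1,\dots,I$:
> 1. Test $\mathcal F(v^{i-1})$ and compute the fit $\hat G'$.
> 2. Set $(\zeta_t,\lambda_t)=\nabla L_t\big(v_t^{i-1},(\hat G'v^{i-1})_t\big)$ for all $t$.
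> 3. Test $\mathcal F^{\rm rev}(\lambda)$ and compute the fit $\hat G''$.
> 4. Set $v^i=v^{i-1}-\gamma\big(\zeta+(\hat G'')^\top\lambda\big)$.
>
> Return $\hat u=v^I$.
>
> *Online scenario.* For every dyadic $\ell\le\beta$, test the $m$ constant signals $\sqrt{E/\ell}\,\mathbf e_a$ of length $\ell$. Then compute the fit $\hat G$. Return $\hat u_0=0$ and $\hat u_t=\pi(\hat G,L_{t-1})_t$.

The law approximates a model-based reference $\bar u$. With preview, $\bar u=u^*$. In the online scenario, $\bar u_0=0$ and $\bar u_t=\pi(G,L_{t-1})_t$. We call
$$\varepsilon(\beta,E)=\sigma/\sqrt{Ew(\beta)}$$
the *index* of the law.

**Lemma 2:** There is an integer $\Lambda\lesssim\log^3T$ with the following property. Let $2n<\beta\le2T$, $1\le E\le T+1$ and $\varepsilon(\beta,E)\le1$, and let the base input be zero or a previously returned law. Then Learn$(\beta,E)$ takes at most $\Lambda\beta$ steps. Its test signals have expected energy at most $\Lambda E$, also if it is cut off at time $T$. If it is completed, then
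$$\mathbb E[\hat u-\bar u]_\beta^2\lesssim\varepsilon(\beta,E)^2+1/T. \tag{5}$$
Moreover, $\|\bar u\|_\infty\lesssim1$, and in the online scenario
$$\|\bar u-u^*\|^2\lesssim1+\min\{T,\tau V,\tau V^2\}. \tag{6}$$

> **Algorithm 1: Control from short experiments**
>
> 1. Let $\beta_0$ be the least dyadic number above $2n$. Let $N'$ be the largest dyadic number in $[\beta_0,N/\Lambda]$, or $0$ if there is none. Let $K'$ be (3) with $N'$ in place of $N$, and set $E=1+K'$.
> 2. Store the zero law with index $1$. If $N'>0$ and $\varepsilon(N',N')\le1$, run Learn$(N',N')$ on the prerecorded trajectory with zero base input and store its law.
> 3. For $\beta=\beta_0,2\beta_0,4\beta_0,\dots$, run a stage of $\Lambda\beta$ steps, stopping at time $T$. The base input is the law of smallest index stored at the start of the stage. If $\varepsilon(\beta,E)\le1$, run Learn$(\beta,E)$ during the stage and store its law.

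*Remark 2:* Algorithm 1 serves to establish the rate. Its fit is an exhaustive search, it is far more expensive than the scheme in [1], and the constants in its analysis can be very large.

## IV. REGRET ANALYSIS

The first theorem bounds the regret uniformly over $\mathcal G$.

**Theorem 1:** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb E\mathcal R\lesssim(1+K)\log^{12n+7}T$$
in the preview scenario, and
$$\mathbb E\mathcal R\lesssim(1+K)\log^{12n+7}T+\min\{T,\tau V,\tau V^2\}$$
in the online scenario, without knowledge of $V$. For $N=0$, the exponent $12n+7$ can be replaced by $4$.

Both terms are necessary, already for the quadratic costs
$$L_t(u,y)=\tfrac12\|u\|^2+\tfrac12\|y-\theta_t\mathbf e_1\|^2,\qquad|\theta_t|\le1. \tag{7}$$

**Theorem 2:** Every controller satisfying Assumption 3 has the following limitations.

(a) For the known constant cost (7) with $\theta_t=1$, there is $G\in\mathcal G$ with $\mathbb E\mathcal R\gtrsim K$.

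(b) In the online scenario, there are $G\in\mathcal G$ and costs (7) of variation at most $V$ with $\mathbb E\mathcal R\gtrsim\min\{T,\tau V,\tau V^2\}$, even if $G$ is known.

**Corollary 1:** Let $N=0$, and let $\mathcal R^\star$ be the minimax expected regret under Assumptions 1 and 2. In the preview scenario, up to a constant and a factor $\log^4T$, the quantity $1+\mathcal R^\star$ equals
$$1+\sigma\sqrt T+(\sigma^2\tau^{4n})^{1/(4n+1)}.$$
In the online scenario, $\min\{T,\tau V,\tau V^2\}$ is added. In particular, for $\rho=\sigma=1$ and with preview,
$$T^{4n/(4n+1)}\lesssim\mathcal R^\star\lesssim T^{4n/(4n+1)}\log^4T.$$

The time constant therefore does not multiply $\sqrt T$. It contributes a separate term, which grows more slowly than the settling time.

*Remark 3:* Formula (3) also gives the value of the prerecorded trajectory. For $\rho=\sigma=1$, records of length $N\le T^{4n/(4n+1)}$ do not change $K$. Taking $t=T$ gives $K\ge\min\{\sqrt T,(T/N)^{4n+1}\}$, so bounded regret requires a record of length proportional to $T$.

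With preview, Algorithm 1 designs its data from the costs. The next result shows that no cost-independent design, such as a persistently exciting input chosen in advance, can replace this.

**Theorem 3:** Let $n\ge2$, $\rho=\sigma=1$ and $N=T$, and let $T$ exceed a suitable constant. Under Assumptions 1–3 and with preview, Algorithm 1 has $\mathbb E\mathcal R\lesssim\log^{12n+7}T$. Every controller that records its data without using the costs has $\mathbb E\mathcal R\gtrsim T^{2/3}$ for some $G\in\mathcal G$ and some costs (7), even if it receives all costs at time $0$.

## V. EXAMPLE

We construct two systems that agree closely at first and differ later. Let $m=p=1$, $\mu=1-e^{-1/\tau}$, and $\mu_i=\mu(1+i/(4n))$ for $1\le i\le2n$. Then $1/(2\tau)\le\mu\le1/\tau$ and $\mu_i<1$. For $g>0$, consider
$$\Delta(z)=g\prod_{i=1}^{2n}\frac{\mu_i}{z-1+\mu_i}=g\sum_{i=1}^{2n}\frac{\kappa_i\mu_i}{z-1+\mu_i},\qquad\kappa_i=\prod_{j\ne i}\frac{\mu_j}{\mu_j-\mu_i}.$$
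The $\kappa_i$ depend only on $n$. Let $G_+$ be the sum of the first $n$ terms and $G_-$ the negative of the sum of the others, so that $G_+-G_-=\Delta$. Both systems have gain $\lesssim g$ and belong to $\mathcal G$ if $g$ is below a constant.

The impulse response of $\Delta/g$ is the distribution of a sum of $2n$ independent geometric variables with success probabilities $\mu_i$. Each of them is at most $t$ with probability at most $\mu_it$, and at most $\lfloor T/(4n)\rfloor$ with probability at least $1-e^{-1/(8n)}$. Hence the impulse response is nonnegative, and the step response $S$ of $\Delta$ satisfies
$$S_t\lesssim g\sqrt{w(t)}\quad(t\ge0),\qquad S_t\gtrsim g\quad(t\ge T/2). \tag{8}$$

For $n=1$, these are two first-order lags with static gains $6g$ and $5g$ and the same initial slope. For fixed $g$ and $\tau=T$, inputs of unit power cannot distinguish them until $t(t/T)^4\gtrsim\sigma^2$. Their optimal inputs differ from the start, which explains the rate $\sigma^{2/5}T^{4/5}$.

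The order bound cannot be dropped. The two delays $\pm gz^{-\lceil T/2\rceil}$ produce identical measurements during the first half of the horizon. By (13) and (14) below, they force linear regret whenever $N\le T/2$.

## VI. CONCLUSIONS

For stable systems of bounded gain that start at rest and have noisy measurements, we determined the minimax regret of data-driven control up to logarithms, for smooth convex costs that are strongly convex in the input. For costs known in advance, an order bound gives sublinear regret without any stability margin and fixes the exponent $4n/(4n+1)$. Costs revealed online add a term that model-based controllers also pay. Unstable systems, unknown initial states, process noise, constraints and efficient implementations are not covered.

## APPENDIX

### A. Auxiliary results

**Lemma 3:** Let $x_t=PF^{t-t_0}Q$ for $t\ge t_0$, where $F\in\mathbb R^{k\times k}$ has spectral radius $\rho_F\le1$ and $k\le2n+1$.

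(a) If $t\ge\max\{4k,2t_0\}$, then $\|x_t\|\lesssim\rho_F^{t/(4k)}\,t^{-1}\sum_{t/2\le s<t}\|x_s\|$.

(b) If $\rho_F\le\rho$, $s\ge t_0$, $r\ge1$, $0\le ir\le T$ and $X=\max\{1,\tau/r\}$, then
$$\|x_{s+ir}\|\lesssim X^{k-1}e^{-i/(2X)}\max_{0\le j<k}\|x_{s+jr}\|.$$

*Proof:* (a) Let $R=\lfloor t/(4k)\rfloor$ and $R<r\le2R$. The Cayley–Hamilton theorem for $F^r$ gives $\|x_t\|\le2^k\rho_F^r\sum_{i=1}^k\|x_{t-ir}\|$. All indices on the right lie in $[t/2,t)$. Average over $r$.

(b) Let $z_1,\dots,z_k$ be the eigenvalues of $F^r$. Newton interpolation gives
$$F^{ir}=\sum_{j=0}^{\min\{i,k-1\}}b_{ij}\prod_{q=1}^j(F^r-z_qI),$$
where $b_{ij}$ is the sum of the $\binom ij$ monomials of degree $i-j$ in $z_1,\dots,z_{j+1}$. Hence
$$|b_{ij}|\le\tbinom ij\rho^{r(i-j)}\lesssim(i+1)^{k-1}e^{-i/X}\lesssim X^{k-1}e^{-i/(2X)}.$$
Multiply by $PF^{s-t_0}$ on the left and $Q$ on the right. The $j$-th product becomes a combination of $x_s,\dots,x_{s+jr}$ whose coefficients have total modulus at most $2^j$. ∎

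Let $\psi_0\ge\psi_1\ge\dots\ge0$ with $\sum_k\psi_k\le\Psi$. Call a block matrix $H$ *$\psi$-dominated* if $\|H_{st}\|\le\psi_{|s-t|}$. Then $\|H\|\le2\Psi$. Monotonicity also gives $\sum_{q\ge0}2^q\psi_{2^q}\le2\Psi$.

**Lemma 4:** Let $\beta$ be dyadic. In (b) and (c), the implied factors depend only on $\alpha$ and $\Psi$.

(a) If $H$ is $\psi$-dominated, then $[Hx]_\beta\le11\Psi[x]_\beta$.

(b) Let $H_i\succeq\alpha I$ be symmetric and $\psi$-dominated, and let $\gamma=1/(2\Psi)$. If $x^0=r^0$ and $x^i=(I-\gamma H_i)x^{i-1}+r^i$, then $\sup_i[x^i]_\beta\lesssim\sup_i[r^i]_\beta$.

(c) For $H$ as in (b), $\|H^{-1}r\|_\infty\lesssim\|r\|_\infty$ and $\|H^{-1}r\|_1\lesssim\|r\|_1$.

*Proof:* (a) Let $\ell=2^j\ge\beta$. The part $x_{[0,2\ell)}$ contributes at most $2\Psi\sqrt{2\ell}\,[x]_\beta$ to $\|(Hx)_{[0,\ell)}\|$. The rest contributes at most $\sum_{q>j}\psi_{2^{q-1}}2^{q+1}[x]_\beta\le8\Psi[x]_\beta$ to each of the $\ell$ entries.

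(b) We allow the index set to be any finite interval containing $0$. Let $P_\ell$ be the restriction to $|s|<\ell$, and define $[\cdot]_\beta$ using $P_\ell$. It suffices to treat finitely many iterations. Put
$$a_j=\max_i2^{-j/2}\|P_{2^j}x^i\|,\qquad\bar r=\max_i[r^i]_\beta.$$
Since $\|I-\gamma H_i\|\le1-\gamma\alpha$,
$$\|P_\ell x^i\|\le(1-\gamma\alpha)\|P_\ell x^{i-1}\|+\|P_\ell r^i\|+2\gamma\sum_{k\ge1}\psi_k\|x^{i-1}_{\mathcal S(k,\ell)}\|, \tag{9}$$
where $\mathcal S(k,\ell)=\{s:\max\{\ell,k-\ell\}\le|s|<\ell+k\}$. The last term bounds $\gamma\|P_\ell H_i(I-P_\ell)x^{i-1}\|$ diagonal by diagonal.

Fix $2^j\ge\beta$ and average (9) over $\ell\in[2^j,2^{j+1})$. There are two ranges of $k$.

- Let $k\le2^{j+2}$. Each $s$ belongs to $\mathcal S(k,\ell)$ for at most $k$ values of $\ell$, and then $|s|<2^{j+3}$. By Cauchy–Schwarz, the average of $\|x^{i-1}_{\mathcal S(k,\ell)}\|$ is at most $\sqrt{8k}\,a_{j+3}$.
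- Let $2^q<k\le2^{q+1}$ with $q\ge j+2$. For fixed $\ell$, each $s$ occurs for at most $2^{j+2}$ values of $k$, and then $|s|<2^{q+2}$. By Cauchy–Schwarz, these $k$ contribute at most $4\cdot2^{j/2}\,2^q\psi_{2^q}a_{q+2}$ to the sum.

Summing the geometric recursion in $i$ gives
$$a_j\lesssim\bar r+a_{j+3}\sum_{1\le k\le2^{j+2}}\psi_k\sqrt{k/2^j}+\sum_{q\ge j+2}2^q\psi_{2^q}a_{q+2}.$$
The coefficients of $a_{j+3}$ sum over $j$ to at most $7\Psi$. Therefore
$$a_j\le b_j:=c\bar r+\sum_{q>j}\omega_qa_q,$$
with $c\lesssim1$ and weights $\omega_q\ge0$ that do not depend on $j$ and satisfy $\sum_q\omega_q\lesssim1$. Now $b_{j-1}\le(1+\omega_j)b_j$. Also $b_j\to c\bar r$, because the $a_j$ are bounded. Thus $a_j\le c\bar r\exp(\sum_q\omega_q)$.

(c) Shift any given index to $0$ and apply (b) with $\beta=1$, $H_i=H$ and $r^i=\gamma r$. Then $x^i\to H^{-1}r$ and $[r]_1\le\sqrt2\|r\|_\infty$, which gives the first bound. The second follows by duality and symmetry. ∎

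We now apply these lemmas to (2). For $G\in\mathcal G$, let $\varphi_k=\max_{k\le t<T}\|h_t\|$, increase $\varphi_0$ by $1$, and put $\varphi_k=0$ for $k\ge T$. Lemma 3(a) gives
$$\sum_j2^j\max_{2^j\le t<2^{j+1}}\|h_t\|\lesssim1,\qquad\varphi_k\lesssim\frac{e^{-k/(4n\tau)}}{k+1}.$$
Consequently,
$$\sum_k\varphi_k\lesssim1,\qquad\sum_k(k+1)\varphi_k\lesssim\tau. \tag{10}$$

The map $\Phi u=(u,Gu)$ is $\varphi$-dominated, and $\nabla J(u)=\Phi^\top\nabla L(\Phi u)$, where $\nabla L$ acts sample by sample. Hence $\nabla J(u)-\nabla J(u')=H(u-u')$ with $H=\Phi^\top Q\Phi$, where $Q$ is block diagonal and contains averaged Hessians. This matrix satisfies $H\succeq\alpha I$ and is dominated by $\psi=l(\sum_k\varphi_k)\varphi$.

By (10), we can fix one constant $\Psi\ge\sum_k\psi_k$ for the whole class, and we set $\gamma=1/(2\Psi)$. Lemma 4(c) yields, for all admissible systems and costs and all $u$,
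$$\|u-u^*\|_\infty\lesssim\|\nabla J(u)\|_\infty,\qquad\|u-u^*\|_1\lesssim\|\nabla J(u)\|_1. \tag{11}$$
Taking $u=0$ shows $\|u^*\|_\infty\lesssim1$. In particular, $\|\pi(G,L)\|_\infty\lesssim1$ and $\|\bar u\|_\infty\lesssim1$.

### B. Proof of Lemma 1

*Part 1 (Model set).* Let $h(z)=\sum_kh_kz^k$ and $a(z)=\det(I-zA)$. Then $a$ and $b=ah$ are polynomials of degree at most $n$ whose coefficients are bounded by a constant. For two systems,
$$a(h-h')=(b-b')-(a-a')h'.$$
The first $T$ coefficients of $1/a$ have total modulus at most $T^n$. If the coefficients of $(a,b)$ and $(a',b')$ differ by at most $\eta$, it follows that $\sum_{k<T}\|h_k-h'_k\|\lesssim T^n\eta$.

Choose one system from each grid cell of coefficients that meets $\mathcal G$. This gives a set $\mathcal M$ of polynomial size that approximates every $G\in\mathcal G$ to within $T^{-c_0-2n-1}$ in this sense. Since $\sigma\ge T^{-2n}$, some $G^\circ\in\mathcal M$ satisfies $\|(G^\circ-G)u\|\le\sigma$. Put
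$$x=\log\big(3|\mathcal M|T^{2c_0+4}\big),\qquad M=\lceil192x\rceil.$$

*Part 2 (Prediction error).* For $G'\in\mathcal M$, let $q=(G'-G)u$, restricted to the samples used in the fit. Each $q_t$ is determined before $\nu_t$. Therefore
$$\mathbb E\exp\left(\pm\frac{\nu^\top q}{4\sigma^2}-\frac{\|q\|^2}{32\sigma^2}\right)\le1.$$
Except with probability $2|\mathcal M|e^{-x}$, all models thus satisfy $|\nu^\top q|\le\|q\|^2/8+4\sigma^2x$. The fit minimizes $\|q\|^2-2\nu^\top q$. Comparison with $G^\circ$ shows that it has $\|q\|^2\lesssim\sigma^2x$.

*Part 3 (Excitation).* Fix $G'\in\mathcal M$, and let $Z$ be the left side of (4) for this model. Condition on the history before a window. On that window, $q=q^0+Y$, where $q^0$ is fixed and $Y=\sum_f\xi_f((G'-G)f)_{[0,\ell)}$.

We have $\mathbb E\|Y\|^2=Z$ and $\mathbb E\|Y\|^4\le3Z^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge Z/2$ with probability at least $1/12$. By symmetry of $Y$, we have $\|q^0+Y\|^2\ge Z/2$ with probability at least $1/24$.

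By the Chernoff bound, this occurs in at least $M/48$ windows, except with probability $e^{-M/192}\le e^{-x}$. In that case $\|q\|^2\ge2xZ$. A union bound over $\mathcal M$ and Part 2 prove (4). ∎

### C. Proof of Lemma 2

Write $\varepsilon=\varepsilon(\beta,E)$.

*Part 1 (Exceptional event).* All models have gain at most $\Gamma$. One gradient step therefore multiplies $1+\|v^i\|_\infty$ by at most a constant, and there are $I\lesssim\log T$ steps. Online laws are bounded by (11). Hence there is a constant $c_0$, independent of $\mathcal M$ and $M$, such that $\|\hat u\|_\infty$ and $\sum_{f\in\mathcal F}\|f\|$ never exceed $T^{c_0}/2$. We use Lemma 1 with this constant.

A call completes at most $T$ tests, so all required instances of (4) hold outside an event of probability $T^{-2c_0-3}$. This event contributes $\lesssim1/T$ to the expectations in the lemma. We argue on its complement. Note that the expected energy of a window is $\mathbb E\sum_f\|f\|^2$.

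*Part 2 (Folding).* Let $\Delta=\hat G-G$, with impulse response $d$. We claim that, after testing $\mathcal F(v)$ and $\mathcal F^{\rm rev}(v)$ respectively,
$$[\Delta v]_\beta\lesssim\varepsilon,\qquad[\Delta^\top v]_\beta\lesssim\varepsilon. \tag{12}$$
Put $\eta_i^2=\sum_{c,a}\|(\Delta v^{i,c}\mathbf e_a)_{[0,2\beta)}\|^2$. By (4),
$$[\eta]_1^2\le\sum_i\frac{\eta_i^2}{i+1}\lesssim\frac{\sigma^2\beta}{E}.$$

From time $\beta$ on, $x=\Delta v^{i,c}\mathbf e_a$ is a free response of order $2n$. Apply Lemma 3(b) with $r=\lfloor\beta/(2n)\rfloor$ and $\beta\le s<\beta+r$. All samples on its right side lie in $[\beta,2\beta)$. Each residue modulo $r$ occurs at most $4n+1$ times in an interval of length $\beta$. Hence, for $q\ge0$ and restricted to times below $T+\beta$,
$$\|x_{[q\beta,(q+1)\beta)}\|\lesssim\chi_q\|x_{[0,2\beta)}\|,\qquad\chi_q=X^{2n-1}e^{-q/(2X)}.$$
The sequence $\chi$ is decreasing, and $\sum_q\chi_q\lesssim X^{2n}\lesssim w(\beta)^{-1/2}$.

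By superposition, $b_i=\|(\Delta v)_{[i\beta,(i+1)\beta)}\|$ satisfies $b_i\lesssim\sum_j\chi_{|i-j|}\eta_j$. Lemma 4(a) gives
$$[\Delta v]_\beta=\beta^{-1/2}[b]_1\lesssim\big(\beta w(\beta)\big)^{-1/2}[\eta]_1\lesssim\varepsilon.$$

For the adjoint, let $\check v^{j,c}$ be a reversed segment and put $s'=(j+1)\beta-1-s$. Segment $j$ contributes $\sum_c\mathbf e_c^\top(\Delta\check v^{j,c}\mathbf e_a)_{s'}$ to component $a$ of $(\Delta^\top v)_s$. If $s$ lies in block $i\le j$, then $s'$ lies in block $j-i$ and $s'<T+\beta$. The same estimate therefore applies, which proves (12).

*Part 3 (Preview scenario).* The direction used in iteration $i$ differs from $\nabla J(v^{i-1})$ by
$$\Phi^\top\big((\zeta,\lambda)-\nabla L(\Phi v^{i-1})\big)+(\hat G''-G)^\top\lambda.$$
By smoothness, Lemma 4(a) and (12), this error has $[\cdot]_\beta$-norm $\lesssim\varepsilon$. Thus $x^i=v^i-u^*$ satisfies the recursion of Lemma 4(b), with $x^0=-u^*$ and $[r^i]_\beta\lesssim\varepsilon$ for $i\ge1$. Since $\varepsilon\le1$, all iterates have $[v^i]_\beta\lesssim1$, and hence also $[\lambda]_\beta\lesssim1$.

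Split $x^I$ into the responses to $x^0$ and to $(r^i)_{i\ge1}$, keeping the same matrices $H_i$. The first has Euclidean norm $\lesssim(1-\gamma\alpha)^I\sqrt T\le T^{-1/2}$. The second has $[\cdot]_\beta$-norm $\lesssim\varepsilon$ by Lemma 4(b). This proves (5).

Grouping the segments dyadically gives $\sum_{f\in\mathcal F(v)}\|f\|^2\lesssim E[v]_\beta^2\log T$, and likewise for $\mathcal F^{\rm rev}$. There are $2IM\lesssim\log^2T$ windows of length $2\beta$. This proves the bounds on duration and energy.

*Part 4 (Step response error).* In the online scenario, a call lasts at most $2M\beta$ steps and uses energy $mME(1+\log_2\beta)$. Let $S_t=\sum_{k\le t}d_k$ be the step response of $\Delta=\hat G-G$. By (4),
$$\sum_{t<\ell}\|S_t\|^2\lesssim\sigma^2\ell/E\qquad\text{for all dyadic }\ell\le\beta.$$
It follows that $\|S_t\|\lesssim\sigma/\sqrt E$ for $t<\beta$. For $t<4(2n+1)$ this is immediate. For larger $t$, use Lemma 3(a) with $k=2n+1$ and $\rho_F=1$, followed by Cauchy–Schwarz.

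Let $r=\lfloor\beta/(2n+1)\rfloor$. The increments $S_{t+r}-S_t$ satisfy Lemma 3(b) with $k=2n$ and $t_0=0$. For $0\le s<r$, its right side involves only values of $S$ before time $\beta$. Summing the increments gives
$$\|S\|_\infty\lesssim X^{2n}\sigma/\sqrt E\lesssim\varepsilon.$$

*Part 5 (Constant costs).* Fix a cost $L$ and let $J_L$ be (2) with all costs equal to $L$. Put $\pi=\pi(G,L)$ and $\lambda_t=\nabla_yL((\Phi\pi)_t)$. Let $\pi^-$ be $\pi$ delayed by one step.

For $t\ge1$, subtracting the optimality condition $\nabla J_L(\pi)_{t-1}=0$ gives
$$\nabla J_L(\pi^-)_t=-h_{T-t}^\top\lambda_{T-1}.$$
The entry at $t=0$ is bounded by a constant. Hence (11) yields $\|\pi-\pi^-\|_1\lesssim1$. By the gain bound and smoothness, also $\sum_t\|\lambda_t-\lambda_{t+1}\|\lesssim1$, where $\lambda_T=0$. Summation by parts gives
$$(\Delta\pi)_t=\sum_{k\le t}S_k(\pi-\pi^-)_{t-k},\qquad(\Delta^\top\lambda)_t=\sum_{k<T-t}S_k^\top(\lambda_{t+k}-\lambda_{t+k+1}).$$
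Both are $\lesssim\|S\|_\infty$ in norm.

Let $\hat\Phi u=(u,\hat Gu)$. The objective of the model $\hat G$ has gradient $\hat\Phi^\top(\nabla L(\hat\Phi\pi)-\nabla L(\Phi\pi))+\Delta^\top\lambda$ at $\pi$. Applying (11) to this model yields
$$\|\pi(\hat G,L)-\pi(G,L)\|_\infty\lesssim\|S\|_\infty\lesssim\varepsilon,$$
uniformly in $L$. This proves (5) in the online scenario.

*Part 6 (Cost variation).* Evaluating $\nabla J_{L'}$ at $\pi(G,L)$ and using (11) gives
$$\|\pi(G,L)-\pi(G,L')\|_\infty\lesssim\delta(L,L').$$
Put $L_{-1}=L_0$, $\delta_r=\delta(L_r,L_{r-1})$ and $u'_t=\pi(G,L_{t-1})_t$. Then $u'$ and $\bar u$ differ only at $t=0$, by a bounded amount.

Fix $t$ and let $L=L_{t-1}$ and $\pi=\pi(G,L)$. For a $\psi$-dominated matrix $H$,
$$\nabla J(u')=H(u'-\pi)+\nabla J(\pi)-\nabla J_L(\pi).$$
Therefore
$$\|\nabla J(u')_t\|\lesssim\sum_s\varphi_{|s-t|}\delta(L_{s-1},L_{t-1})+\sum_{s\ge t}\varphi_{s-t}\delta(L_s,L_{t-1})\lesssim\sum_r\delta_r\sum_{k\ge|r-t|}\varphi_k.$$
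By (10) and boundedness of $u'$,
$$\|\nabla J(u')\|_\infty\lesssim\min\{1,V\},\qquad\|\nabla J(u')\|_1\lesssim\min\{T,\tau V\}.$$
The product of these norms bounds $\|\nabla J(u')\|^2\ge\alpha^2\|u'-u^*\|^2$. This proves (6). ∎

### D. Proof of Theorem 1

The prerecorded call has duration and expected energy at most $\Lambda N'\le N$, so it respects Assumption 3. Since $\|\nabla^2J\|\le2\Psi$,
$$\mathcal R\lesssim\|u-\bar u\|^2+\|\bar u-u^*\|^2.$$
We show that each stage contributes $\lesssim\Lambda E$ to the expectation of the first term. Lemma 2 gives this for the test signals, so it remains to treat the base input.

The stage with parameter $\beta$ ends before time $2\Lambda\beta$. Let $\varepsilon$ be the index of its base law. If $\beta>\beta_0$, put $t=\beta/2\le T$. Then
$$t\varepsilon^2\le\min\left\{t,\ \frac{\sigma^2t}{N'w(N')},\ \frac{\sigma^2t}{Ew(t)}\right\}\le K',$$
by the definition of $K'$ and because $E\ge K'$. Thus $\beta\varepsilon^2\lesssim E$, which also holds for $\beta=\beta_0$.

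If the base law is zero, then $\varepsilon=1$, and its error energy in the stage is $\lesssim\Lambda\beta\lesssim\Lambda E$. Otherwise it was learned with some length $\beta'$. By (5), its expected error energy is
$$\lesssim(\Lambda\beta+\beta')(\varepsilon^2+1/T).$$
For a law from an earlier stage, $\beta'<\beta$. For the prerecorded law, $\beta'=N'$ and $\varepsilon\le1$. The middle entry in the definition of $K'$ is then the smallest one at $t=N'$, so $\beta'\varepsilon^2\le K'$. In both cases the error energy is $\lesssim\Lambda E$.

There are $\lesssim\log T$ stages, whence
$$\mathbb E\|u-\bar u\|^2\lesssim(1+K')\log^4T.$$

It remains to compare $K'$ with $K$. They coincide for $N=0$. If $N'>0$, then $N'\ge N/(2\Lambda)$ and $K'\le(2\Lambda)^{4n+1}K$. If $N'=0<N$, then $N\lesssim\Lambda$ and $K'\le K+N$. To see the last inequality, note that for $t>N$, a middle entry of (3) at most $K$ implies $\sigma^2t/w(t)\le NK$.

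In all cases $1+K'\lesssim(1+K)\log^{12n+3}T$. The theorem follows from $\bar u=u^*$ in the preview scenario and from (6) in the online scenario. ∎

### E. Proof of Theorem 2 and Corollary 1

We use systems that connect only the first input to the first output, so we may take $m=p=1$. For the costs (7), $u^*=(I+G^\top G)^{-1}G^\top\theta$. If $G$ has gain $\bar g\le1/2$, the Neumann series gives
$$\mathcal R\ge\tfrac12\|u-u^*\|^2,\qquad\|u^*-G^\top\theta\|_\infty\le2\bar g^3\|\theta\|_\infty. \tag{13}$$

Consider two systems $G_\pm$ with difference $\Delta$ and the same costs. By the chain rule, the Kullback–Leibler divergence between the laws of the histories before time $t_0$ is
$$\mathrm{KL}=\frac1{2\sigma^2}\mathbb E_+\Big(\|(\Delta u^d)_{[0,N)}\|^2+\|(\Delta u)_{[0,t_0)}\|^2\Big).$$
If $\mathrm{KL}\le1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Integrate $\|u-u_+^*\|^2+\|u-u_-^*\|^2\ge\frac12\|u_+^*-u_-^*\|^2$, restricted to $[0,t_0)$, against the minimum of the two laws. This gives
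$$\max_\pm\mathbb E_\pm\mathcal R\ge\tfrac1{16}\big\|(u_+^*-u_-^*)_{[0,t_0)}\big\|^2. \tag{14}$$

*Part (a).* Let $t$ attain the maximum in (3), and put $t_0=\lceil t/4\rceil\le T/2$. Use the systems of Section V with $g^2=cK/t$ for a small constant $c$. Then
$$g^2\le c,\qquad g^2Nw(N)\le c\sigma^2,\qquad g^4t_0w(t_0)\le c^2\sigma^2.$$
For $\theta\equiv1$ we have $(\Delta^\top\theta)_s=S_{T-1-s}$. By (8) and (13), for small $c$,
$$\|u^*_\pm\|_\infty\lesssim g,\qquad|u^*_{+,s}-u^*_{-,s}|\gtrsim g\quad(s<t_0).$$

Since $g^2t_0\ge cK/4$, we may assume $\mathbb E_+\mathcal R\le g^2t_0$. Then $\mathbb E_+\|u_{[0,t_0)}\|^2\lesssim g^2t_0$. Young's inequality, (8) and Assumption 3 give
$$\mathrm{KL}\lesssim\sigma^{-2}\big(g^2Nw(N)+g^4t_0w(t_0)\big)\le2c,$$
with an implied factor independent of $c$. For small $c$, (14) applies and yields regret $\gtrsim g^2t_0\gtrsim K$.

*Part (b).* Take $h_0=0$ and $h_k=g\mu(1-\mu)^{k-1}$, with a small constant $g$. Put
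$$b=\lceil\tau/4\rceil,\qquad a=\min\{1,V/2\},\qquad q=\max\big\{1,\min\{\lfloor V/2\rfloor,\lfloor T/b\rfloor-1\}\big\}.$$
Divide time into blocks $0,\dots,q$ of length $b$, and extend the last block to the end of the horizon. Let $\theta=0$ on block $0$ and $\theta=a\xi_j$ on block $j\ge1$, with independent uniform signs. The variation is at most $2aq\le V$.

For $s$ in block $j-1$, the input $u_s$ does not depend on $\xi_j$. The optimum $u_s^*$ is linear in the signs. By (13), applied to the indicator of block $j$, the coefficient of $\xi_j$ in $u_s^*$ is at least
$$a\big(gb\mu(1-\mu)^{2b}-2g^3\big)\ge a\big(ge^{-2}/8-2g^3\big)\gtrsim a.$$
Averaging over the signs gives $\mathbb E\mathcal R\gtrsim a^2qb\gtrsim\min\{T,\tau V,\tau V^2\}$. Some fixed choice of signs attains this bound.

*Corollary 1.* Let $N=0$ and $t^*=(\sigma^2\tau^{4n})^{1/(4n+1)}\le\tau$. On $(0,\tau]$, the last entry in (3) decreases and meets the first at $t^*$. For $t\ge\tau$, the minimum equals $\sigma\sqrt t$. Hence $1+K\asymp1+t^*+\sigma\sqrt T$, and Theorems 1 and 2 apply. ∎

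### F. Proof of Theorem 3

Here $K\le1$, so the first statement follows from Theorem 1. For the second, let $G_+=0$ and let $G_-$ have impulse response
$$h_k=\frac gT\,a^k\cos(\omega k),\qquad a=1-1/T,$$
with a small constant $g$. This system has order at most $2$ and gain at most $g$.

Under $G_+$, the law of $u^d$ depends neither on $\omega$ nor on the costs. By orthogonality of the cosines, the average of $\mathbb E_+\|G_-u^d\|^2$ over $\omega\in[0,\pi]$ is at most $T(g/T)^2N=g^2$. Fix $\omega\in[\pi/4,3\pi/4]$ for which this expectation is at most $2g^2$. Choose $\theta_t=\cos(\omega t)$ and $t_0=\lceil T^{2/3}\rceil\le T/2$.

We have $u_+^*=0$ and
$$(G_-^\top\theta)_s=\frac g{2T}\sum_{k<T-s}a^k\big(\cos(\omega s)+\cos(\omega(s+2k))\big).$$
For $s<t_0$, we have $\sum_{k<T-s}a^k\ge T/3$. The oscillating sum has modulus at most $2/|1-ae^{2\mathrm i\omega}|\le2$. Moreover, $\cos^2(\omega s)+\cos^2(\omega(s+1))\ge1-1/\sqrt2$. For small $g$ and large $T$, (13) therefore gives $\|(u_-^*)_{[0,t_0)}\|^2\gtrsim g^2t_0$.

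We may assume $\mathbb E_+\mathcal R\le t_0$, so that $\mathbb E_+\|u\|^2\le2t_0$. By Young's inequality,
$$\mathrm{KL}\le g^2+(gt_0/T)^2t_0\le9g^2\le1/2.$$
Now (14) gives regret $\gtrsim t_0\ge T^{2/3}$. ∎
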